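# The Optimal Age-Violation Exponent of Large Slotted ALOHA Networks With Energy Harvesting and No Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the age-violation probability (AVP) can decay in a slotted ALOHA network of $U$ energy-harvesting devices that receive no feedback. Each device has a battery of fixed size, obtains readings and energy units with probabilities proportional to $1/U$, and can send a reading only in the slot in which it arrives. It may choose its transmit energy from its entire history. We assume that the devices are independent and stationary, so that they share no clock. The packet loss probability in a slot may be any function of the transmit energies that is bounded away from zero, which covers capture and successive interference cancellation. We prove that the smallest probability that the age exceeds $\theta$ is $\exp(-(\kappa^*+o(1))\theta/U)$ when $U$ and $\theta/U$ grow at any relative speed. The exponent $\kappa^*$ is the maximum, over a polytope of channel loads, of the smaller of an interference term and an energy term. It is approached by a policy that switches to a recovery mode when its own transmissions fall behind schedule. On the collision channel with vanishing noise, $\kappa^*$ tends to $(\ln 2)^2$ when readings and energy are frequent enough, even with a unit battery. For a receiver that decodes up to $M$ packets, policies based only on the battery level have a strictly smaller exponent, by a factor that can grow without bound in $M$.

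## I. Introduction

The age of information (AoI) measures how old a gateway's latest update from a device is. In alarm and control applications, a small average age is not enough. What matters is the age-violation probability (AVP), i.e., the probability that the AoI exceeds a threshold $\theta$. This probability is hardest to control for the simplest devices, which contend by slotted ALOHA, live on harvested energy, and receive no acknowledgments.

Ngo et al. [1] studied such a network for policies that select the transmit energy from the current battery level. They approximated the AVP by treating the interference as memoryless, and minimized the approximation numerically. They also observed that a device benefits from remembering when it last transmitted, and left the optimal adaptive strategy without feedback as an open question.

This paper answers that question for the tail of the AoI in large networks. We find the best exponential decay rate of the AVP over all stationary history-dependent policies, and we construct policies that approach it.

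### A. Related Works

*1) AoI in Random Access Without Feedback:* Plain slotted ALOHA has an average AoI of about $eU$ [2], and its AVP is derived in [3]. Fan et al. [4] optimize Markov access rules through a second-order approximation. Zhu et al. [5] optimize a general class of backoff protocols with generate-at-will traffic, and obtain an average AoI of about $2.156\,U$ on the error-free collision channel. These works optimize within a protocol family and have no energy constraint.

*2) AoI With Energy Harvesting:* Policies minimizing the average AoI on a single erasure link without feedback are known for an infinite battery [6] and a unit battery [7]. For spatial random-access networks, [8] optimizes the update rate and blocklength. The work closest to ours is [1], whose model we adopt.

*3) The Tail of the AoI:* The optimal large-deviation exponent under centralized scheduling is found in [9], and risk-aware control of one link is studied in [10]. We know of no earlier optimal exponent for uncoordinated devices under an energy constraint.

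### B. Contribution

We consider independent stationary devices with a fixed battery size, reading and harvesting probabilities of order $1/U$, and a loss probability bounded away from zero. In this setting, we obtain the following results.

- We characterize the optimal AVP exponent $\kappa^*$ (Theorem 1). The bounds hold for all thresholds simultaneously, including thresholds that grow arbitrarily faster than $U$.

- We prove that no policy can exploit the memory of the interference at this scale. The true AVP is at least its memoryless approximation times $e^{-O(\theta/(U\ln U))}$ (Theorem 2). The proof forces every packet of one device to be lost, through a coupling that leaves the joint law of the other devices unchanged.

- We give a two-mode policy that approaches the best exponent at every sustainable load (Theorem 3).

- We bound the exponent of devices with $m$ states (Theorem 4). For an $M$-packet receiver, every fixed $m$ is strictly suboptimal. With enough readings and energy and little noise, the optimum is at least of order $M^2$, whereas $m$ states give at most $mM$ (Corollary 2).

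Several ingredients have precedents. The energy term is a risk-sensitive control value in the sense of Howard and Matheson [11]. Improving an exponent through a rarely used second mode is in the spirit of Yamamoto and Itoh [12]. Theorem 4 is related to the Aldous–Shepp bound for phase-type laws [13], and uses a cycle decomposition as in [14]. The constant $(\ln2)^2$ is familiar from Bloom filters and group testing [15].

### C. Paper Outline and Notation

Section II presents the model, and Section III analyzes a single device. Section IV gives the optimal exponent. Section V treats finite-state devices, Section VI discusses examples, and Section VII concludes. The appendix comments on the assumptions and contains the two longer proofs.

We write $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$. Vectors are boldface, $\|\cdot\|$ is the $\ell_1$ norm, and $\mathrm{Po}(x)$ is a Poisson variable with mean $x$. Unless stated otherwise, $C$, $c$, and the constants in $O(\cdot)$ depend only on the parameters $a,g,E,\varepsilon$ introduced below.

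## II. System Model

There are $U$ devices, and slots are indexed by $t\in\mathbb Z$. We omit the device index $i$ when possible. A device has a new reading in slot $t$ if $A_t=1$, which occurs with probability $\alpha=a/U$. It can send this reading only in slot $t$.

### A. Energy Harvesting

A device harvests one energy unit in slot $t$ if $H_t=1$, which occurs with probability $\gamma=g/U$. The constants $a,g>0$ and the battery size $E\ge1$ are fixed, and $U>\max\{a,g\}$.

Let $B_t$ be the battery level at the start of slot $t$. Let $D_t\in[0:B_t]$ be the energy that the device will spend if a reading arrives, where $0$ means silence. The transmit energy is $X_t=A_tD_t$, and

$$B_{t+1}=\min\{B_t-X_t+H_t,\,E\}.\tag{1}$$

We write $b^+=\min\{b+1,E\}$.

### B. Medium Access Protocol

Let $\mathcal F_t$ be the information of a device at the end of slot $t$, including its private randomness. A policy for the network is *admissible* if the following hold.

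1. $B_t$ and $D_t$ are $\mathcal F_{t-1}$-measurable. The variables $A_t$ and $H_t$ are $\mathcal F_t$-measurable and are independent of each other and of $\mathcal F_{t-1}$.
2. The filtrations of different devices are independent.
3. The process $(A_t,H_t,B_t,D_t)$ of each device is stationary.

Devices may use different rules and unlimited memory. Periodic rules are included by giving them independent uniform offsets. The policies of [1], which draw $D_t=k$ with probability $\pi_{B_t,k}$, are called *battery-level policies*.

Consider a packet of energy $k$ that shares its slot with $u_j$ other packets of energy $j$, for $j\in[E]$. It is lost with probability $f_k(\mathbf u)$. We assume only that, for some $\varepsilon\in(0,1)$,

$$\varepsilon\le f_k(\mathbf u)\le1\quad\text{for all }k,\mathbf u.\tag{2}$$

Formally, let $\mathbf N_t$ count the packets of the other devices by energy. The packet of the device of interest is lost if $V_t\le f_k(\mathbf N_t)$, where the $V_t$ are i.i.d. uniform on $[0,1]$ and independent of all devices.

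The *load* of a policy is $\mathbf G=(G_1,\dots,G_E)$ with $G_k=\sum_i\mathbb P[X^i_t=k]$. It satisfies $\|\mathbf G\|\le a$. For any $\mathbf G\ge\mathbf 0$, define

$$q_k(\mathbf G)=\mathbb E\big[f_k(\mathrm{Po}(G_1),\dots,\mathrm{Po}(G_E))\big],\qquad w_k(\mathbf G)=-\ln q_k(\mathbf G),$$

with independent Poisson variables. We set $q_0=1$ and $w_0=0$. Thus $0\le w_k\le W$, where $W=\ln(1/\varepsilon)$.

### C. Age of Information

As in [1], the AoI grows linearly and is reset to $1$ by each delivery. For an integer $\theta\ge1$, we write $n=\theta-1$ throughout. The AVP of device $i$ and the AVP of the network are

$$\zeta_i(\theta)=\mathbb P[\text{device }i\text{ delivers no packet in slots }1,\dots,n],\qquad \zeta(\theta)=\frac1U\sum_i\zeta_i(\theta).$$

For ergodic policies, $\zeta_i$ is the time-average AVP used in [1].

## III. Markov Analysis of a Single Device

Let $h$ be a function on $[0:E]$, and let $\mathbf q\in[0,1]^E$ with $q_0=1$. Listing the four values of $(A_t,H_t)$ shows that, on $\{B_t=b,D_t=k\}$,

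$$\mathbb E[q_{X_t}h(B_{t+1})\mid\mathcal F_{t-1}]=h(b)+\frac{g\,h(b^+)+a\,q_kh(b-k)-(a+g)h(b)}{U}+r,\tag{3}$$

where $|r|\le4\alpha\gamma\max|h|$.

### A. Sustainable Loads

Consider the probability vectors $(x_{b,k})_{0\le k\le b\le E}$ that satisfy

$$\sum_{b,k}x_{b,k}\big[g\,h(b^+)+a\,h(b-k)-(a+g)h(b)\big]=0\quad\text{for all }h.\tag{4}$$

Each of them generates the vector with entries $G_k=a\sum_bx_{b,k}$, $k\in[E]$. These vectors form a compact convex polytope $\mathcal G$.

**Lemma 1** (Sustainable loads).

(a) *As $U\to\infty$, the distance between the load of an admissible policy and $\mathcal G$ tends to zero, uniformly over policies.*

(b) *Let $x$ satisfy (4). Set $\pi_{b,k}=x_{b,k}/\sum_jx_{b,j}$, with $\pi_{b,0}=1$ if the sum vanishes. Under the battery-level policy $\pi$, the stationary law of $(B_t,D_t)$ tends to $x$ as $U\to\infty$. For large $U$, the battery laws after $t$ slots from any two initial levels differ by at most $(1-c)^{\lfloor t/U\rfloor}$ in total variation, where $c>0$.*

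*Proof.* Take expectations in (3) with all $q_k=1$, and average over the devices. By stationarity, the averaged law of $(B_t,D_t)$ satisfies (4) up to $O(1/U)$ for each indicator function $h$. Part (a) follows by compactness.

For (b), the probability that $U$ consecutive slots contain no reading and at least $E$ harvests tends to a positive limit. This event fills the battery from any level, which gives the mixing bound. Every limit point of the stationary laws solves (4) and has conditional probabilities $\pi$. Its battery marginal is therefore stationary for a continuous-time chain in which level $E$ is reachable from every level. Such a chain has only one stationary law, so the limit point is $x$. ∎

### B. The Energy-Limited Exponent

Suppose that packets of energy $k$ are lost independently with probability $q_k$, and that the device need not limit its load. Its best exponent is then determined by the operator

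$$(\mathcal T_{\mathbf q}\psi)(b)=g\,\psi(b^+)+a\min_{k\in[0:b]}q_k\,\psi(b-k).$$

**Lemma 2** (Eigenvalue equation). *For each $\mathbf q\in[\varepsilon,1]^E$, there is a unique number $\Lambda(\mathbf q)$ for which*

$$\mathcal T_{\mathbf q}\psi=(a+g-\Lambda(\mathbf q))\,\psi\tag{5}$$

*has a positive solution. The solution can be chosen such that*

$$\psi(0)=1,\qquad\varepsilon\psi(b)\le\psi(b+1)\le\psi(b)\quad(0\le b<E).\tag{6}$$

*If $\psi'>0$ and $\mathcal T_{\mathbf q}\psi'\le(a+g-\lambda)\psi'$, then $\Lambda(\mathbf q)\ge\lambda$. Furthermore, $\Lambda$ is Lipschitz and $0\le\Lambda<g$.*

*Proof.* Let $\psi$ satisfy (6). The function $b\mapsto\psi(b^+)$ satisfies the two inequalities in (6). So does $v(b)=\min_kq_k\psi(b-k)$. Indeed, the terms with $k\le b$ in $v(b+1)$ and $v(b)$ can be compared one by one, and the additional term in $v(b+1)$ is $q_{b+1}\ge\varepsilon\ge\varepsilon v(b)$. Hence $\psi\mapsto\mathcal T_{\mathbf q}\psi/(\mathcal T_{\mathbf q}\psi)(0)$ maps the compact convex set (6) continuously into itself. Brouwer's theorem gives a solution of (5).

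Let $\mu=\max_b\psi(b)/\psi'(b)$. The operator is monotone and homogeneous, so

$$(a+g-\Lambda)\psi\le\mu\,\mathcal T_{\mathbf q}\psi'\le\mu(a+g-\lambda)\psi'.$$

At a maximizing $b$, this gives $\Lambda\ge\lambda$. Uniqueness follows. So does Lipschitz continuity, because $|\mathcal T_{\mathbf q}\psi-\mathcal T_{\mathbf q'}\psi|\le a\varepsilon^{-E}\|\mathbf q-\mathbf q'\|\psi$. Finally, (5) at $b=0$ reads $\Lambda=g(1-\psi(1))$. ∎

Let $d(b)$ attain the minimum in (5) at level $b$. We call $d$ the *recovery rule*.

**Lemma 3** (Single-device bounds). *For large $U$, every $\mathbf q\in[\varepsilon,1]^E$, and every $n$, any causal choice of $D_t$ satisfies*

$$\mathbb E\prod_{t=1}^nq_{X_t}\ge\varepsilon^E\exp\Big(-\frac nU\Big(\Lambda(\mathbf q)+\frac CU\Big)\Big).\tag{7}$$

*The choice $D_t=d(B_t)$ satisfies, from any initial level,*

$$\mathbb E\prod_{t=1}^nq_{X_t}\le\varepsilon^{-E}\exp\Big(-\frac nU\Big(\Lambda(\mathbf q)-\frac CU\Big)\Big).\tag{8}$$

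*Proof.* By (3), (5), and (6),

$$\mathbb E[q_{X_t}\psi(B_{t+1})\mid\mathcal F_{t-1}]\ge\psi(B_t)\big(1-\Lambda/U-O(U^{-2})\big).$$

Under $d$, the left-hand side is also at most $\psi(B_t)(1-\Lambda/U+O(U^{-2}))$. Iterate, and use $\varepsilon^E\le\psi\le1$. ∎

## IV. AVP Analysis

### A. The Optimal Exponent

Define

$$\varphi(\mathbf G)=\sum_{k=1}^EG_k\ln\frac1{q_k(\mathbf G)},\qquad\kappa(\mathbf G)=\min\{\varphi(\mathbf G),\,\Lambda(\mathbf q(\mathbf G))\}.$$

The function $\kappa$ is continuous. We set

$$\kappa^*=\max_{\mathbf G\in\mathcal G}\ \min\{\varphi(\mathbf G),\,\Lambda(\mathbf q(\mathbf G))\}.\tag{9}$$

**Theorem 1** (Optimal age-violation exponent). *Fix $a$, $g$, $E$, and loss functions satisfying (2). For every $\eta>0$, there are constants $U_0$ and $C_\eta$ such that the following hold for all $U\ge U_0$.*

(a) *Every admissible policy satisfies $\zeta(\theta)\ge\varepsilon^Ee^{-(\kappa^*+\eta)\theta/U}$ for all $\theta\ge1$.*

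(b) *Some admissible policy, in which all devices use the same rule, satisfies $\zeta(\theta)\le C_\eta e^{-(\kappa^*-\eta)\theta/U}$ for all $\theta\ge1$.*

*In particular, the infimum $\zeta^*(\theta)$ over admissible policies satisfies $-(U/\theta)\ln\zeta^*(\theta)\to\kappa^*$ whenever $U\to\infty$ and $\theta/U\to\infty$.*

The two terms in (9) describe two causes of a violation. In the first, the device transmits at its usual rate and loses every packet. It cannot detect this event, which has exponent $\varphi$. In the second, the losses are accompanied by a shortage of energy or readings. The device sees the shortage and can respond to it, which gives the exponent $\Lambda$. A long shortage is rare, so the response adds almost nothing to the load.

### B. Converse via Decoupling

Fix a device $i$. Let $K_t(k)$ be the number of other devices with $D_t=k$, for $k\in[E]$. Let $s_t(k)$ be the conditional expectation of $f_k(\mathbf N_t)$ given the information of the other devices at the end of slot $t-1$.

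**Lemma 4** (Interference in one slot). *For every $\mathbf G'\ge\mathbf 0$,*

$$\max_k|s_t(k)-q_k(\mathbf G')|\le a^2/U+\|\alpha\mathbf K_t-\mathbf G'\|.\tag{10}$$

*If $\mathbf G$ is the load, then $e_t=\max_k|s_t(k)-q_k(\mathbf G)|$ satisfies $\mathbb E[e_t]=O(U^{-1/2})$.*

*Proof.* Conditionally, the entries of $\mathbf N_t$ are independent binomial variables with parameters $K_t(k)$ and $\alpha$. By Le Cam's inequality [16], such a variable is within $K_t(k)\alpha^2$ of $\mathrm{Po}(\alpha K_t(k))$ in total variation. Also, $\mathrm{Po}(x)$ is within $|x-y|$ of $\mathrm{Po}(y)$. This proves (10).

Next, $\|\alpha\mathbb E\mathbf K_t-\mathbf G\|\le\alpha$. Independence of the devices gives $\sum_k\mathrm{Var}\,K_t(k)\le U$. Hence $\mathbb E\|\alpha\mathbf K_t-\mathbf G\|\le\alpha+\alpha\sqrt{EU}$. ∎

The memoryless approximation of the AVP is

$$\tilde\zeta_i(\theta)=\mathbb E\prod_{t=1}^nq_{X^i_t}(\mathbf G).$$

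It is the counterpart, for general policies, of the approximation in [1, Sec. V].

**Remark 1** (Why an additive bound is not enough). A telescoping argument with Lemma 4 gives $|\zeta_i-\tilde\zeta_i|=O(\theta U^{-3/2})$. This error swamps an exponentially small AVP once $\theta/U\gg\ln U$. The underlying difficulty is that conditioning on many losses changes the law of the interferers, whose memory is unrestricted. The next theorem, proved in Appendix B, gives a multiplicative bound instead.

**Theorem 2** (Decoupling). *Under (2), for all large $U$, every admissible policy, every device $i$, and every $\theta\ge1$,*

$$\zeta_i(\theta)\ge\exp\Big(-\frac{Cn}{U\ln U}\Big)\,\tilde\zeta_i(\theta).$$

*Proof of Theorem 1(a).* Let $\mathbf G$ be the load. Jensen's inequality gives

$$\frac1U\sum_i\tilde\zeta_i(\theta)\ge\exp\Big(-\frac1U\sum_i\sum_{t=1}^n\mathbb E\,w_{X^i_t}(\mathbf G)\Big)=e^{-n\varphi(\mathbf G)/U}.$$

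Each $\tilde\zeta_i$ also satisfies (7). Combining both bounds with Theorem 2, we obtain

$$\zeta(\theta)\ge\varepsilon^E\exp\Big(-\frac nU\Big(\kappa(\mathbf G)+\frac C{\ln U}\Big)\Big).\tag{11}$$

By Lemma 1(a) and uniform continuity, $\kappa(\mathbf G)\le\kappa^*+o(1)$ uniformly over policies. ∎

### C. A Two-Mode Policy

Fix $\mathbf G\in\mathcal G$, a tolerance $\delta>0$, and positive integers $J$ and $S$. Take $\pi$ from Lemma 1(b), and let $d$ be the recovery rule for $\mathbf q(\mathbf G)$.

Each device divides time into frames of $F=JSU$ slots, with an independent uniform offset. A frame consists of $J$ epochs of $SU$ slots. The *score* of a set of slots is the sum of $w_{X_t}(\mathbf G)$ over that set. The device acts as follows.

1. At the start of a frame, it sets a virtual battery to zero. During the frame, the virtual battery follows (1), and all decisions are based on it.
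2. It starts the frame in the *nominal mode*, in which it uses $\pi$.
3. If a nominal epoch ends with a score below $S(\varphi(\mathbf G)-\delta)$, it uses the recovery rule $d$ for the rest of the frame.

The virtual battery never exceeds the true one. Starting the true battery full in the remote past gives a stationary process, so the policy is admissible.

**Theorem 3** (Achievability at every load). *Assume (2). For every $\mathbf G\in\mathcal G$ and $\eta>0$, there are $\delta$, $J$, $S$, and $C_\eta$, independent of $U$ and $\theta$, with the following property. For all large $U$, the two-mode policy has a load within $\eta$ of $\mathbf G$ and satisfies*

$$\zeta_i(\theta)\le C_\eta\,e^{-(\kappa(\mathbf G)-\eta)\theta/U}\quad\text{for all }i\text{ and }\theta\ge1.$$

The proof is given in Appendix C. Choosing a maximizer in (9) proves Theorem 1(b).

**Remark 2** (Throughput). By Lemma 4, a policy with load $\mathbf G$ has throughput $\sum_kG_k(1-q_k(\mathbf G))+O(U^{-1/2})$. Therefore, (11) and Theorem 3 also determine the asymptotic tradeoff between throughput and exponent.

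## V. The Case of Finite-State Devices

The two-mode policy counts slots, so its memory grows with $U$. We now bound what a fixed memory can achieve.

A device *has $m$ states* if there is a process $\sigma_t$, jointly stationary with $X_t$ and taking at most $m$ values, such that the law of $(X_t,\sigma_{t+1})$, given $\sigma_t$ and all earlier states and transmissions, depends only on $\sigma_t$. A battery-level policy has $m=E+1$ states. Define

$$\varphi_m(\mathbf G)=\sum_{k=1}^EG_k\,m\big(1-q_k(\mathbf G)^{1/m}\big)\le\varphi(\mathbf G).$$

**Theorem 4** (Finite-state devices). *Assume (2). For all large $U$ and every $m$, an admissible policy with load $\mathbf G$ in which every device has $m$ states satisfies*

$$\limsup_{\theta\to\infty}\Big(-\frac U\theta\ln\zeta(\theta)\Big)\le\min\{\varphi_m(\mathbf G),\Lambda(\mathbf q(\mathbf G))\}+\frac C{\ln U}.$$

*Proof.* The bound involving $\Lambda$ follows from (11). For the other bound, let

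$$\Phi_i=\sum_k\mathbb P[X^i_t=k]\,m(1-q_k^{1/m}).$$

Since $\sum_i\Phi_i=\varphi_m(\mathbf G)$, some device $i$ has $\Phi_i\le\varphi_m(\mathbf G)/U$. Let $\nu$ be the stationary law of its state, restricted to its support, and let

$$\mathsf P(s,s')=\sum_kq_k\,\mathbb P[X_t=k,\sigma_{t+1}=s'\mid\sigma_t=s].$$

Then $\tilde\zeta_i(\theta)=\nu^{\mathsf T}\mathsf P^n\mathbf 1\ge(\min\nu)\,r^n$, where $r$ is the spectral radius of $\mathsf P$. We show that $r\ge1-\Phi_i$.

Regard $(s,k,s')$ as an edge from $s$ to $s'$ with flow $\mathbb P[\sigma_t=s,X_t=k,\sigma_{t+1}=s']$. By stationarity, this flow is a circulation. It is thus a sum of flows on simple cycles $\Gamma$, including loops, with weights $\beta_\Gamma\ge0$. The lengths satisfy $|\Gamma|\le m$ and $\sum_\Gamma\beta_\Gamma|\Gamma|=1$. Let $W_\Gamma$ be the sum of $w_k$ along $\Gamma$.

For $\lambda>r$, the positive vector $h=\sum_{j\ge0}\lambda^{-j}\mathsf P^j\mathbf 1$ satisfies $\mathsf Ph\le\lambda h$. The inequality of arithmetic and geometric means gives

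$$\lambda\ge\sum_s\nu_s\frac{(\mathsf Ph)(s)}{h(s)}=\sum_\Gamma\beta_\Gamma\sum_{(s,k,s')\in\Gamma}q_k\frac{h(s')}{h(s)}\ge\sum_\Gamma\beta_\Gamma|\Gamma|\,e^{-W_\Gamma/|\Gamma|}.$$

The function $l(1-e^{-x/l})$ is nondecreasing in $l$ and subadditive in $x\ge0$. Hence

$$1-\lambda\le\sum_\Gamma\beta_\Gamma\,m(1-e^{-W_\Gamma/m})\le\sum_\Gamma\beta_\Gamma\sum_{(s,k,s')\in\Gamma}m(1-q_k^{1/m})=\Phi_i.$$

Letting $\lambda\downarrow r$ gives $r\ge1-\Phi_i$. The result now follows from Theorem 2, $\zeta\ge\zeta_i/U$, and $\varphi_m\le aW$. ∎

## VI. Examples and Discussions

### A. The $M$-Packet Receiver

Let $f_k(\mathbf u)=\varepsilon$ if $\|\mathbf u\|<M$, and $f_k(\mathbf u)=1$ otherwise. The case $M=1$ is the collision channel with erasures. All energies have the same loss probability, which depends only on the total load $G=\|\mathbf G\|$:

$$q(G)=\varepsilon+(1-\varepsilon)\,\mathbb P[\mathrm{Po}(G)\ge M].$$

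Consider the tridiagonal matrix on $[0:E]$ with entries $g$ above the diagonal, entries $aq$ below it, and diagonal $(-g,-a-g,\dots,-a-g,-a)$. Let $-\Lambda_E(q)$ be its largest eigenvalue.

**Corollary 1** (Explicit exponent). *For the $M$-packet receiver, sending one energy unit whenever possible is a recovery rule, and*

$$\kappa^*=\max_{G\ge0}\ \min\{-G\ln q(G),\ \Lambda_E(q(G))\}.\tag{12}$$

*Furthermore,*

$$\Lambda_E(q)\ge\Lambda_1(q)=\frac{a+g-\sqrt{(a-g)^2+4agq}}2\ge\min\{a,g\}(1-\sqrt q).\tag{13}$$

*Proof.* Apply Lemma 2 with $q$ in place of $\varepsilon$. By (6), $k=1$ attains the minimum for each $b\ge1$. Thus (5) is the Perron eigenvalue equation of the tridiagonal matrix. In particular, $\Lambda_E$ is strictly decreasing in $q$.

Let $x$ be the solution of (4) for this rule, and let $G_{\rm r}$ be its total load. Divide (5) by $\psi(b)$, average over $x$, and use $y-1\ge\ln y$. Equation (4) with $h=\ln\psi$ then gives $\Lambda_E(q)\le-G_{\rm r}\ln q$. Hence, for $G\ge G_{\rm r}$, the objective in (12) is at most $\Lambda_E(q(G_{\rm r}))$, which is its value at $G_{\rm r}$. Every total load in $[0,G_{\rm r}]$ is sustainable by convexity. This proves (12).

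For $E=1$, the eigenvalue equation is $(1-\Lambda/a)(1-\Lambda/g)=q$ with $\Lambda<\min\{a,g\}$. This gives the formula and the last inequality in (13). For larger $E$, extend the eigenvector by $\psi(b)=\psi(1)$ for $b\ge1$. Choosing $k=b$ in $\mathcal T_{\mathbf q}$ and applying the comparison in Lemma 2 gives $\Lambda_E\ge\Lambda_1$. ∎

By Theorem 4, the exponent of $m$-state devices is, as $U\to\infty$, at most

$$\bar\kappa_m=\max_{G\in[0,a]}\ \min\{mG(1-q(G)^{1/m}),\ \Lambda_E(q(G))\}.$$

**Corollary 2** (The cost of finite memory). *For the $M$-packet receiver, $\bar\kappa_m<\kappa^*$ and $\bar\kappa_m\le mM$ for every $m$. If $M\ge3$, $\varepsilon\le e^{-M}$, and $a,g\ge M^2$, then for every $E$,*

$$\kappa^*\ge0.16M^2-0.14M.$$

*Proof.* By (12) and (13), $\kappa^*>0$. Suppose that $\bar\kappa_m\ge\kappa^*$, with maximizer $G_0>0$. Since $m(1-q^{1/m})<-\ln q$, we have $-G_0\ln q(G_0)>\kappa^*$ and $\Lambda_E(q(G_0))\ge\kappa^*$. At a slightly smaller load, both terms exceed $\kappa^*$, which contradicts (12).

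Next, $G(1-q^{1/m})\le G\,\mathbb P[\mathrm{Po}(G)<M]\le M$, so $\bar\kappa_m\le mM$.

Finally, take $G=M/5$. The Chernoff bound gives $\mathbb P[\mathrm{Po}(G)\ge M]\le e^{-G}(eG/M)^M\le e^{-0.8M}$. Hence $q\le2e^{-0.8M}<1/4$. It follows that $-G\ln q\ge0.16M^2-0.14M$, while (13) gives $\Lambda_E(q)\ge M^2/2$. ∎

In this regime, $\kappa^*$ exceeds the exponent of every battery-level policy by a factor of at least $(0.16M-0.14)/(E+1)$.

### B. The Collision Channel

Let $M=1$ and $\varepsilon\downarrow0$. Both terms in (12) increase to their values at $q(G)=1-e^{-G}$. The function $-G\ln(1-e^{-G})$ has its unique maximum $(\ln2)^2$ at $G=\ln2$. Therefore,

$$\lim_{\varepsilon\downarrow0}\kappa^*=(\ln2)^2\quad\Longleftrightarrow\quad\Lambda_E(1/2)\ge(\ln2)^2.$$

For a unit battery, the condition is that $a,g>(\ln2)^2$ and

$$\Big(1-\frac{(\ln2)^2}a\Big)\Big(1-\frac{(\ln2)^2}g\Big)\ge\frac12.$$

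Once it holds, neither a larger battery nor a higher harvesting rate improves the limiting exponent. For comparison, memoryless ALOHA has exponent at most $1/e\approx0.368$.

Table I evaluates the formulas. The rates $a=2$ and $g=5$ appear in the experiments of [1].

**Table I.** Exponents on the collision channel in the limit $\varepsilon\downarrow0$.

| $E$ | $a$ | $g$ | Optimal load | $\kappa^*$ | Battery-level bound $\bar\kappa_{E+1}$ |
|---|---|---|---|---|---|
| 1 | 2 | 5 | 0.693 | 0.480 | 0.414 |
| 8 | 2 | 5 | 0.693 | 0.480 | 0.463 |
| 1 | 2 | 0.5 | 0.239 | 0.370 | 0.322 |

With the first set of rates, a unit battery with the two-mode policy has a better exponent than any battery-level policy with eight units. In the last row, energy is scarce, yet the optimal load uses less than half of the harvested energy. The devices keep the channel lightly loaded so that a device in a shortage is likely to succeed with the few packets it can send.

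## VII. Conclusions

We determined the optimal AVP exponent of large energy-harvesting slotted ALOHA networks without feedback, for stationary devices, readings and energy arriving at rates of order $1/U$, and loss probabilities bounded away from zero. The exponent balances the interference at the typical load against a device's ability to recover from a shortage. A battery-level rule combined with a rarely used recovery mode approaches it. For the $M$-packet receiver, no device with a fixed number of states does.

## Appendix

### A. On the System Model

*1) The Loss Floor:* Both Gaussian-channel receivers of [1] satisfy (2). Their error probabilities are positive, and exceed $1/2$ for all but finitely many residual interference profiles. Our converse uses (2), and we make no claim for $\varepsilon=0$. Section VI-B concerns the limit of the exponents as $\varepsilon\downarrow0$.

*2) Traffic and Timing:* Our results do not cover generate-at-will traffic, stored readings, or a common clock. With a common clock, for example, the load could vary from slot to slot.

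*3) Moderate Thresholds:* The constants $U_0$ and $C_\eta$ can be large. The theorems identify the decay rate. They do not identify the best policy for a moderate value of $\theta/U$ or for the average AoI.

### B. Proof of Theorem 2

Fix device $i$, which we call the tagged device, and write $q_k$ and $w_k$ for their values at the load. Let $\mathcal F_t$ be its filtration. Set $\bar\rho=\alpha U^{1/4}$, and take $U$ so large that $\bar\rho\le\varepsilon/2$ and $\ln U\ge8$.

*1) Tilting the Tagged Device:* Let $\mathbb P'$ have density $R=\prod_{t=1}^nq_{X_t}/\tilde\zeta_i$ with respect to $\mathbb P$. Under $\mathbb P'$, the tagged device, the other devices, and $(V_t)$ remain independent, and only the law of the tagged device changes. The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is

$$\mathbb E'\ln R=-\ln\tilde\zeta_i-\sum_{t=1}^n\mathbb E'w_{X_t}\le-\ln\tilde\zeta_i\le n\alpha W,\tag{14}$$

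where the last step is Jensen's inequality.

Let $\rho_t=\mathbb P'[A_t=1\mid\mathcal F_{t-1}]$, and let $\mathrm{kl}$ denote the binary relative entropy. The chain rule gives $\sum_t\mathbb E'\,\mathrm{kl}(\rho_t\|\alpha)\le\mathbb E'\ln R$. Since $\mathrm{kl}(\rho\|\alpha)\ge\rho\ln(\rho/\alpha)-\rho$ and $\mathrm{kl}\ge0$,

$$\sum_{t=1}^n\mathbb E'\big[\rho_t\mathbb 1\{\rho_t>\bar\rho\}\big]\le\frac{n\alpha W}{\frac14\ln U-1}\le\frac{8n\alpha W}{\ln U}.\tag{15}$$

*2) Coupling the Packets With Losses:* When $D_t\ne0$, write $s_t=s_t(D_t)\in[\varepsilon,1]$ and $Z_t=\mathbb 1\{V_t\le f_{D_t}(\mathbf N_t)\}$. Define

$$\ell_t=\begin{cases}1,&D_t=0,\\[2pt]1+\dfrac{(A_t-\rho_t)(Z_t-s_t)}{(1-\rho_t)s_t},&D_t\ne0,\ \rho_t\le\bar\rho,\\[8pt]1-A_t+A_t\,\mathbb 1\{V_t\le\varepsilon\}/\varepsilon,&D_t\ne0,\ \rho_t>\bar\rho.\end{cases}$$

In the second case, for $(A_t,Z_t)=(1,0),(1,1),(0,0),(0,1)$, the values of $\ell_t$ are, respectively,

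$$0,\qquad\frac1{s_t},\qquad\frac1{1-\rho_t},\qquad\frac{s_t-\rho_t}{(1-\rho_t)s_t}.\tag{16}$$

Thus $\ell_t\ge0$ in all cases, and $\ell_t=0$ whenever the tagged device delivers a packet in slot $t$. The product $L=\prod_{t=1}^n\ell_t$ has two properties.

- Condition on the whole path of the tagged device, on the past of the others, and on $V_1,\dots,V_{t-1}$. Then $Z_t$ has mean $s_t$ and $V_t$ is uniform, so $\ell_t$ has mean one. Iterating over $t$, we see that $L$ has conditional $\mathbb P'$-mean one given the tagged device.

- Condition on the whole paths of the other devices, on $\mathcal F_{t-1}$, and on $V_1,\dots,V_{t-1}$. Then $A_t$ has mean $\rho_t$ and is independent of $V_t$, so $\ell_t$ again has mean one. Hence $L$ has conditional $\mathbb P'$-mean one given the other devices.

Consequently, $d\mathbb Q=L\,d\mathbb P'$ defines a probability measure. Under $\mathbb Q$, the tagged device has its $\mathbb P'$-law and delivers nothing, while the other devices have their original joint law. By Jensen's inequality,

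$$\zeta_i(\theta)\ge\mathbb P[L>0]=\mathbb E_{\mathbb Q}\Big[\frac1{RL}\Big]\ge\exp\big(-\mathbb E'\ln R-\mathbb E_{\mathbb Q}\ln L\big).\tag{17}$$

*3) The Cost of the Coupling:* Let $\mathcal H_t$ be the joint history of all devices and of $V_1,\dots,V_t$ at the end of slot $t$. The partial products of the $\ell_t$ form a $\mathbb P'$-martingale for this filtration. Hence

$$\mathbb E_{\mathbb Q}\ln\ell_t=\mathbb E_{\mathbb Q}[c_t],\qquad c_t=\mathbb E'[\ell_t\ln\ell_t\mid\mathcal H_{t-1}].$$

In the first case, $c_t=0$. In the third, $c_t=\rho_tW$. In the second, $A_t$ and $Z_t$ are conditionally independent under $\mathbb P'$. Using (16), and then $\ln y\le y-1$ on the last two terms, we obtain

$$\begin{aligned}c_t&=\rho_t\ln\frac1{s_t}+(1-s_t)\ln\frac1{1-\rho_t}+(s_t-\rho_t)\ln\frac{s_t-\rho_t}{(1-\rho_t)s_t}\\&\le\rho_t\ln\frac1{s_t}+\frac{\rho_t^2(1-s_t)}{(1-\rho_t)s_t}.\end{aligned}$$

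Also, $\ln(1/s_t)\le w_{D_t}+e_t/\varepsilon$. In all three cases, therefore,

$$c_t\le\rho_tw_{D_t}+W\rho_t\mathbb 1\{\rho_t>\bar\rho\}+\frac{\bar\rho\,e_t}\varepsilon+\frac{2\bar\rho^2}\varepsilon.$$

The first two terms depend only on the tagged device, so their $\mathbb Q$-means are their $\mathbb P'$-means. In particular, the first has mean $\mathbb E'w_{X_t}$. The third term depends only on the other devices, so Lemma 4 applies to it under $\mathbb Q$. Together with (15), this gives

$$\mathbb E_{\mathbb Q}\ln L\le\sum_{t=1}^n\mathbb E'w_{X_t}+\frac{8n\alpha W^2}{\ln U}+O(nU^{-5/4}).$$

Substituting this bound and the equality in (14) into (17) completes the proof. ∎

### C. Proof of Theorem 3

Write $q_k$, $w_k$, $\varphi$, $\Lambda$, and $\kappa$ for their values at the target load $\mathbf G$. Recall that $\kappa\le g$. Given $\delta>0$, set

$$J=\lceil g/\delta\rceil,\qquad\lambda=\frac{g+2}\delta,\qquad\beta=\min\Big\{\frac\delta a,\ \frac{\delta e^{-\lambda}}{2a^2}\Big\}.$$

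We choose $S\ge EW/\delta$ in Step 2, and then take $U$ large. We condition on all offsets, and our bounds do not depend on their values. The frames of all devices are then independent.

*1) The Score of a Frame:* If no epoch triggers the switch, the frame score is at least $JS(\kappa-\delta)$. Suppose instead that epoch $j$ triggers it. The first $j$ epochs then score at least $(j-1)S(\kappa-\delta)$. By (8), the conditional mean of $e^{-\text{score}}$ over the remaining epochs is at most $\varepsilon^{-E}e^{-(J-j)S(\kappa-\delta)}$ for large $U$. Therefore,

$$\mathbb E\,e^{-\text{frame score}}\le\varepsilon^{-E}e^{-JS(\kappa-\delta)+S\kappa}\le e^{-JS(\kappa-3\delta)}.$$

Any $n$ consecutive slots contain at least $n/F-2$ complete frames. Hence

$$\mathbb E\prod_{t=1}^nq_{X_t}\le e^{2JSg}\,e^{-(\kappa-3\delta)n/U}.\tag{18}$$

This bound is trivial if $\kappa<3\delta$.

*2) The Switch Is Rare:* Consider a device that uses $\pi$ throughout a frame. By Lemma 1(b), from any initial level, the score of an epoch has mean $S(\varphi+o(1))+O(1)$, where $o(1)$ refers to $U\to\infty$. Moreover, $\mathrm{Var}\,w_{X_t}\le\alpha W^2$, and for $u<t$,

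$$|\mathrm{Cov}(w_{X_u},w_{X_t})|\le\alpha^2W^2(1-c)^{\lfloor(t-u-1)/U\rfloor}.$$

The score thus has variance $O(S)$. For large $S$ and $U$, Chebyshev's inequality shows that some epoch falls below the threshold with probability $O(J/(\delta^2S))$. Outside this event, the two-mode policy makes the same decisions as $\pi$.

Let $\mathbf p_t=(\mathbb P[D_t=k])_{k\in[E]}$ under the two-mode policy. Using Lemma 1(b) again, we can fix $S$ such that, for all large $U$,

$$\frac1F\sum_{t\in\text{frame}}\|\mathbf p_t-\mathbf G/a\|\le O\Big(\frac J{\delta^2S}+\frac1S\Big)+o(1)\le\beta.\tag{19}$$

In particular, the load of the policy is within $a\beta\le\delta$ of $\mathbf G$.

*3) Few Readings Meet Atypical Interference:* Fix a tagged device, and let $\mathbf m_t=\alpha\mathbb E\mathbf K_t$. We say that slot $t$ is

- of *type I* if $\|\mathbf m_t-\mathbf G\|>\delta$;
- of *type II* if $\|\alpha\mathbf K_t-\mathbf m_t\|>\delta$.

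A slot of either type is *bad*. Let $n_{\rm I}$ and $n_{\rm II}$ count the two types in $[n]$.

The sequence $\mathbf m_t$ has period $F$. By (19), the average of $\|\mathbf m_t-\mathbf G\|$ over a period is at most $a\beta+\alpha\le2a\beta$. Thus $n_{\rm I}\le(2a\beta/\delta)(n+F)$, and the choice of $\beta$ gives

$$\alpha e^\lambda n_{\rm I}\le n/U+JS.\tag{20}$$

Hoeffding's inequality [17] states that a sum of at most $U$ independent indicators deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/U}$. A slot is therefore of type II with probability at most $p=2E\exp(-2\delta^2U/(aE)^2)$.

Slots that are congruent modulo $F$ lie in different frames of every device, so their type II events are independent. Hölder's inequality over the $F$ residue classes gives

$$\mathbb E\exp(\alpha e^\lambda n_{\rm II})\le\big(1+p\exp(F\alpha e^\lambda)\big)^{n/F+1}\le e^{n/U+1}.\tag{21}$$

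The last step holds for large $U$, because $F\alpha=JSa$ is fixed and $p\to0$.

Let $Y$ be the number of bad slots in $[n]$ in which the tagged device has a reading. Its readings are independent of the other devices, so $\mathbb Ee^{\lambda Y}\le\mathbb E\exp(\alpha e^\lambda(n_{\rm I}+n_{\rm II}))$. By (20), (21), and Markov's inequality,

$$\mathbb P[Y>\delta n/U]\le e^{JS+1}e^{-gn/U}.\tag{22}$$

Let $Y'$ be its total number of readings in $[n]$, and let $a_0=2a+g$. Since $\mathbb Ee^{Y'}\le e^{2an/U}$,

$$\mathbb P[Y'>a_0n/U]\le e^{-gn/U}.\tag{23}$$

*4) Bounding the AVP:* In a slot that is not bad, (10) gives $s_t(k)\le q_k+3\delta\le q_ke^{3\delta/\varepsilon}$ for large $U$. In a bad slot, $s_t(k)\le1\le q_ke^W$. Define

$$L'=\prod_{t\in[n]:\,X_t\ne0}\frac{\mathbb 1\{V_t\le f_{X_t}(\mathbf N_t)\}}{s_t(X_t)}.$$

Conditioning slot by slot shows that $L'$ has mean one given the path of the tagged device. Suppose that this device delivers nothing, that $Y\le\delta n/U$, and that $Y'\le a_0n/U$. Then

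$$1=L'\prod_{t:\,X_t\ne0}s_t(X_t)\le L'\,e^{(W+3a_0/\varepsilon)\delta n/U}\prod_{t=1}^nq_{X_t}.$$

Taking expectations and using (18), (22), and (23), we obtain

$$\zeta_i(\theta)\le e^{2JSg}\exp\Big(-\frac nU\big[\kappa-(3+W+3a_0/\varepsilon)\delta\big]\Big)+(1+e^{JS+1})\,e^{-gn/U}.$$

This bound remains valid after averaging over the offsets. Since $\kappa\le g$, the choice $\delta=\eta/(3+W+3a_0/\varepsilon)$ proves the theorem. ∎
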